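\documentclass[11pt]{article}
\usepackage[letterpaper,left=2.3cm,right=2.3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Vote}{\textsc{Vote}}

\title{A Short Proof for Byzantine Agreement\\ on an Approximate Kemeny Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine preferential voting, $n$ synchronous nodes, at most $t<n/3$ of them Byzantine, must agree on a ranking of $m$ candidates. The main theorem of Melnyk, Wang and Wattenhofer asserts that $t+3$ King-style rounds and $O(tn^2m\log m)$ bits suffice to agree on an $\frac{n}{n-2t}$-approximation of the Kemeny median which satisfies Pareto-Validity. As printed, the theorem is false: no deterministic algorithm guarantees Pareto-Validity when $n\le mt$, and the original algorithm can exceed the stated ratio. We give a short, self-contained proof of the corrected theorem, using a modified algorithm. The bounds on rounds, bits and approximation ratio hold for all $m$ and all $1\le t<n/3$. Pareto-Validity holds if in addition $n>mt$, that is, whenever it is achievable. The agreement argument treats rankings as indivisible values, and each of the two guarantees on the output follows from a few lines of counting.
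\end{abstract}

\section{Introduction}

When voters submit rankings, a natural election result is the Kemeny median, the ranking with the fewest pairwise disagreements with the ballots. In a distributed election there is no trusted party to collect the ballots. A Byzantine voter can show different ballots to different nodes, so the correct nodes may compute different medians. They then have to reach agreement without losing the quality of what they computed.

Melnyk, Wang and Wattenhofer \cite{MWW} proposed to reconcile the local medians pair by pair. Their main result \cite[Theorem~6]{MWW} states that, for $t<n/3$, this takes $t+3$ rounds and $O(tn^2m\log m)$ communication, matches their lower bound of $\frac{n}{n-2t}$ on the approximation ratio, and preserves every preference shared by all correct nodes (Pareto-Validity). This statement needs two corrections. First, Pareto-Validity is impossible for $n\le mt$, as also follows from \cite{WMP}. Second, the algorithm has to change, since it can exceed the ratio even with three candidates and one Byzantine node (Appendix~\ref{app:counter}).

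In this paper we prove the theorem with these two corrections and no other loss (Theorem~\ref{thm:main}). The idea is never to combine medians. In Section~\ref{sec:algo} the nodes agree on an \emph{exact} median of some profile that contains all correct inputs, without having to agree on that profile. In Section~\ref{sec:kemeny} we show that every such median has the required ratio, and satisfies Pareto-Validity if $n>mt$. The proof needs no exclusion of Condorcet cycles, no repair of partially fixed rankings and no case analysis of tournament graphs. It also uses no agreement protocol as a black box.

\section{Background and Motivation}\label{sec:background}

The nodes $1,\dots,n$ communicate over reliable point-to-point channels in synchronous \emph{steps}, and a receiver knows the sender of each message. To \emph{broadcast} is to send a message to every node, including oneself. At most $t$ nodes are Byzantine, where $1\le t<n/3$. As in \cite{MWW}, a \emph{round} is one iteration of a King-type algorithm and consists of up to three steps. Communication is measured in bits sent by correct nodes; the ``messages'' of \cite[Appendix~D]{MWW} are likewise weighted by their length. Local computation is not restricted.

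Each correct node $v$ has an input $r_v$, a strict ranking of $m\ge2$ candidates. We write $\cP$ for the profile of the correct inputs. All correct nodes must output the same ranking, and we would like it to satisfy the following condition.

\begin{description}
\item[Pareto-Validity] If every ranking in $\cP$ has $a\succ b$, then so does the output.
\end{description}

\begin{definition}[Kemeny median \cite{Kemeny}]
Let $\tau(r,q)$ be the number of pairs of candidates that the rankings $r$ and $q$ order differently. A Kemeny median of a profile $\cQ$ is a ranking $r$ minimizing $\tau(r,\cQ)=\sum_{q\in\cQ}\tau(r,q)$.
\end{definition}

\noindent Being a Hamming distance, $\tau$ satisfies the triangle inequality.

A Byzantine node that picks a ballot and then follows the protocol cannot be detected. We therefore aim for an output that could have arisen in this way.

\begin{definition}[Plausible ranking]
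A completion of $\cP$ is a profile $\cQ=(\cQ(1),\dots,\cQ(n))$ with $\cQ(w)=r_w$ for every correct node $w$. A ranking is plausible if it is a Kemeny median of some completion.
\end{definition}

\section{Related Work}

The problem, the target bounds and the binary lower bound instance come from \cite{MWW}; we refer to the arXiv version throughout. That paper also mentions interactive consistency \cite{PSL}, in which the nodes agree on a whole completion, and sets it aside because of its communication cost. Running a bit-optimal binary protocol \cite{BGP92,CW} on every bit of every input would bring this cost down to $O(tn^2m\log m)$, but the proof would then rest on those recursive protocols. We need only one sequence of $t+1$ dictators, each of whom sends one ranking.

Our distributed tools are classical. The rotating dictator is that of the King algorithm of Berman, Garay and Perry \cite{BGP89}. The two-step vote goes back to Turpin and Coan \cite{TC}, and applying it to a value received from one sender is the graded broadcast of Feldman and Micali \cite{FM}. Letting only $3t+1$ nodes speak is a standard saving, see \cite{DFFLS}. Testing a leader's suggestion against local information was used for numerical medians by Stolz and Wattenhofer \cite{SW}, and validated agreement \cite{Civit} studies tests shared by all nodes. What we add is the observation that one graded broadcast of the inputs gives each node a test which accepts the medians of all correct nodes and accepts only plausible rankings.

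In social choice theory, it is classical that supermajorities of size $1-1/m$ can form cycles \cite{Greenberg}. Wood, Mendes and Pulaj \cite{WMP} used cyclic profiles to prove distributed impossibility results for $n\le mt$, even with crash faults and relaxed agreement. Theorem~\ref{thm:lower}(ii) is a special case of their results. Lemma~\ref{lem:pareto} is the extended Always theorem stated by Phung and Hamel \cite[Theorem~3]{PH}, in our notation. We prove it by comparing a median with two shifted rankings, in the spirit of Milosz and Hamel \cite{MH}.\footnote{The argument in the arXiv version of \cite{PH} exchanges the two candidates instead. It appears to drop a factor of $2$ in display (3.1); with that factor, it gives the condition $n>(2m-2)t$.} Lemma~\ref{lem:ratio} is the usual triangle inequality argument for the robustness of a metric median.

\section{A Deterministic Algorithm for Plausible Rankings}\label{sec:algo}

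The algorithm is built from one subroutine. Call the nodes $1,\dots,3t+1$ \emph{members}. In a \Vote, every member has a ranking as its argument, and all $n$ nodes listen. At most one well-formed message per member is counted in each step.

\begin{enumerate}[noitemsep]
\item Every member broadcasts its argument.
\item Every member that received the same ranking $y$ from at least $2t+1$ members broadcasts ``propose $y$''.
\end{enumerate}

\noindent Node $v$ lets $S_v$ be the set of rankings it received from at least $t+1$ members in the first step. It sets $y_v=y$ if it received at least $t+1$ proposals for $y$, and $y_v=\bot$ if there is no such $y$. It \emph{locks} $y$ if it received at least $2t+1$ proposals for $y$.

\begin{lemma}\label{lem:vote}
For all correct nodes $u$ and $v$, the value $y_v$ is well defined, and:
\begin{enumerate}[label=(\alph*),noitemsep]
\item If all correct members have the argument $x$, then $v$ locks $x$.
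\item If $v$ locks $y$, then $y_u=y$.
\item If $y_u\ne\bot$, then $y_u\in S_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two sets of $2t+1$ members share at least $t+1$ members, and hence a correct one. So all proposals of correct members name the same ranking, and no other ranking can collect $t+1$ proposals. In (a), at least $2t+1$ correct members send $x$ and then propose $x$. In (b), at least $t+1$ of the proposals seen by $v$ come from correct members, and these also reach $u$. In (c), some correct member proposed $y_u$ after receiving it from $2t+1$ members. At least $t+1$ of them are correct and also sent it to $v$.
\end{proof}

Algorithm~\ref{alg:main} first votes on every node's input. From the results, node $v$ obtains a profile $\cQ_v$, a median $\mu_v$, and a set $A_v$ of rankings that it is willing to accept. The nodes then run a King algorithm in which the dictator's ranking is ignored unless it lies in $A_v\cup S_v$. In Line~\ref{l:inputs}, a missing ranking or a result $\bot$ is replaced by a fixed default ranking.

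\begin{algorithm}[ht]
\caption{Agreement on a plausible ranking (for $t<n/3$), code for node $v$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textit{Setup:}
\State broadcast $r_v$\label{l:send}
\State for all nodes $w$ in parallel: \Vote\ on the ranking received from $w$, and set $\cQ_v(w):=y_v$\label{l:inputs}
\State $L_v:=$ the set of nodes $w$ in whose vote $v$ locked a ranking
\State $A_v:=$ the set of Kemeny medians of all $n$-entry profiles that agree with $\cQ_v$ on $L_v$
\State $\mu_v:=$ a Kemeny median of $\cQ_v$; \ $x_v:=\mu_v$
\For{round $i=1$ to $t+1$}
\Statex \hspace{\algorithmicindent}\textit{Communication Phase:}
\State \textbf{if} $i>1$ \textbf{then} \Vote\ on $x_v$ \textbf{else} set $y_v:=\bot$ and $S_v:=\emptyset$, and lock nothing\label{l:vote}
\Statex \hspace{\algorithmicindent}\textit{Dictator Phase:}
\State node $i$ broadcasts $y_i$ if $y_i\ne\bot$, and $\mu_i$ otherwise
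\Statex \hspace{\algorithmicindent}\textit{Decision Phase:}
\State \textbf{if} $v$ locked a ranking $y$ in Line~\ref{l:vote} of this round \textbf{then} $x_v:=y$
\State \textbf{else if} $v$ received a ranking $z\in A_v\cup S_v$ from the dictator $i$ \textbf{then} $x_v:=z$
\EndFor
\State \Return $x_v$
\end{algorithmic}
\end{algorithm}

The sets $A_v$ may differ from node to node. The next lemma is all we need to know about them.

\begin{lemma}\label{lem:accept}
For all correct nodes $u$ and $v$, every ranking in $A_v$ is plausible, and $\mu_u\in A_v$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vote}(a), node $v$ locks $r_w$ in the vote of every correct node $w$. So every profile that agrees with $\cQ_v$ on $L_v$ is a completion. By Lemma~\ref{lem:vote}(b), $\cQ_u$ is such a profile.
\end{proof}

\begin{theorem}\label{thm:agree}
For $1\le t<n/3$, all correct nodes return the same plausible ranking in Algorithm~\ref{alg:main}. The algorithm takes $t+2$ rounds, with $3t+4$ steps in total, and uses $O(tn^2m\log m)$ bits.
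\end{theorem}
\begin{proof}
\emph{Plausibility.} Initially $x_v=\mu_v\in A_v$. Every new value of $x_v$ lies in $A_v\cup S_v$, since a locked ranking lies in $S_v$ by Lemma~\ref{lem:vote}(c). The rankings in $A_v$ are plausible, and each ranking in $S_v$ was held by a correct member at the start of the round. By induction, correct nodes only hold plausible rankings.

\emph{Agreement.} Some dictator $i\le t+1$ is correct. Let $z$ be the ranking it broadcasts, and let $v$ be a correct node. If $v$ locks a ranking $y$ in round $i$, then $z=y_i=y$ by Lemma~\ref{lem:vote}(b). Otherwise $v$ adopts $z$, because either $z=y_i\in S_v$ by Lemma~\ref{lem:vote}(c), or $z=\mu_i\in A_v$ by Lemma~\ref{lem:accept}. So all correct nodes hold $z$ after round $i$. By Lemma~\ref{lem:vote}(a) they lock $z$ in every later round.

\emph{Complexity.} The setup is one round of three steps. The first round of the loop has one step, and the other $t$ have three each. Each of the $n+t$ votes sends at most $2(3t+1)n$ rankings, and Line~\ref{l:send} and the dictators send at most $n^2+(t+1)n$ more. This gives $O(tn^2)$ rankings of $O(m\log m)$ bits each. The parallel votes need no identifiers: their messages are concatenated in the order of $w$, with one bit per vote to mark whether a message is present.
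\end{proof}

\section{Kemeny Median with Byzantine Nodes}\label{sec:kemeny}

It remains to see how good a plausible ranking is. Let $\mu$ be a Kemeny median of $\cP$. A ranking $r$ is an \emph{$\alpha$-approximation} if $\tau(r,\cP)\le\alpha\cdot\tau(\mu,\cP)$. The ratio claimed in \cite{MWW} is $\frac{k}{k-2}=\frac{n}{n-2t}$, where $k=n/t$.

\subsection{Lower Bounds}

The following limits explain the form of the main theorem. They are not used in its proof.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $1\le t<n/3$, and consider any deterministic algorithm for Byzantine agreement on rankings.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If it always outputs an $\alpha$-approximation, then $\alpha\ge\frac{\lfloor n/2\rfloor}{\lceil n/2\rceil-t}$. For even $n$ this bound equals $\frac{n}{n-2t}$.
\item If $n\le mt$, then it violates Pareto-Validity in some execution.
\end{enumerate}
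\end{theorem}
\begin{proof}
In both parts we let all nodes follow the protocol, observe the output $r$, and then declare at most $t$ nodes Byzantine. This does not change what any node sees.

(i) Take two rankings at distance $1$. Give one to $\lfloor n/2\rfloor$ nodes and the other to the rest. One of the two, say $p$, differs from $r$. Declare $t$ holders of the other ranking Byzantine. Then $\tau(r,\cP)\ge\lfloor n/2\rfloor$, while $\tau(\mu,\cP)\le\tau(p,\cP)\le\lceil n/2\rceil-t$.

(ii) Split the nodes into $m$ possibly empty groups of size at most $t$. Give group $j$ the ranking $c_j\succ c_{j+1}\succ\dots\succ c_{j-1}$, with indices modulo $m$. Let $c_j$ be the top candidate of $r$, and declare group $j$ Byzantine. All correct nodes have $c_{j-1}\succ c_j$, but $r$ does not.
\end{proof}

For example, $n=m=4$ and $t=1$ contradict the Pareto-Validity claims of \cite[Theorems~3 and~6]{MWW}. The argument given there excludes only cycles of length three.

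\subsection{Kemeny Median Approximation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge2$ and $1\le t<n/3$. Algorithm~\ref{alg:main} terminates within $t+2$ rounds and uses $O(tn^2m\log m)$ bits. All correct nodes output the same ranking, which is an $\frac{n}{n-2t}$-approximation of the Kemeny median of $\cP$. If $n>mt$, and so in particular if $m\le3$, this ranking also satisfies Pareto-Validity.
\end{theorem}

The theorem follows from Theorem~\ref{thm:agree} and the two lemmas below. In both proofs, $r$ is a Kemeny median of a completion $\cQ$, which consists of $\cP$ and a profile $\cB$ of $f\le t$ further rankings.

\begin{lemma}\label{lem:ratio}
Every plausible ranking $r$ is an $\frac{n}{n-2t}$-approximation.
\end{lemma}
\begin{proof}
We have
\[
\tau(r,\cP)-\tau(\mu,\cP)\;\le\;\tau(\mu,\cB)-\tau(r,\cB)\;\le\;f\cdot\tau(r,\mu)\;\le\;\frac{f}{n-f}\bigl(\tau(r,\cP)+\tau(\mu,\cP)\bigr).
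\]
The first inequality says that $\tau(r,\cQ)\le\tau(\mu,\cQ)$. The second and third are the triangle inequality, summed over $\cB$ and averaged over $\cP$, respectively. Rearranging gives $(n-2f)\,\tau(r,\cP)\le n\,\tau(\mu,\cP)$, and $f\le t$.
\end{proof}

\begin{lemma}\label{lem:pareto}
If $n>mt$, every plausible ranking $r$ satisfies Pareto-Validity.
\end{lemma}
\begin{proof}
Suppose that all rankings in $\cP$ have $a\succ b$, but $r$ has $b\succ a$. Obtain $r'$ from $r$ by moving $b$ directly below $a$, and $r''$ from $r$ by moving $a$ directly above $b$. For a ranking $q$, put
\[
\Delta(q)=\tau(r',q)+\tau(r'',q)-2\tau(r,q).
\]
Together, the two moves reverse the pair $b\succ a$ twice. For each of the at most $m-2$ candidates $c$ between $b$ and $a$ in $r$, they also reverse $b\succ c$ and $c\succ a$ once each. A reversal contributes $+1$ to $\Delta(q)$ if $q$ agrees with $r$ on that pair, and $-1$ otherwise. Hence $\Delta(q)\le2(m-1)$ for every $q$. A ranking $q\in\cP$ has $a\succ b$, so it cannot have both $b\succ c$ and $c\succ a$, and therefore $\Delta(q)\le-2$. It follows that
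\[
\sum_{q\in\cQ}\Delta(q)\le2(m-1)f-2(n-f)=2(mf-n)<0.
\]
So $r'$ or $r''$ is strictly closer to $\cQ$ than the median $r$, a contradiction.
\end{proof}

The authors of \cite{MWW} also study how far Byzantine ballots can move the median on special cyclic profiles. Since our output is an exact median of a completion, any bound on the effect of at most $t$ added ballots for a given $\cP$ applies to Algorithm~\ref{alg:main} unchanged.

\section{Discussion and Future Work}

For $1\le t<n/3$, Algorithm~\ref{alg:main} takes the same $3t+4$ steps as the algorithm of \cite{MWW} and meets the same communication bound. Among deterministic algorithms, its condition for Pareto-Validity is optimal, and so is its ratio when $n$ is even. For odd $n$ we leave open where the best ratio lies between $\frac{n-1}{n+1-2t}$ and $\frac{n}{n-2t}$.

The set $A_v$ never has to be listed. If $z$ is a median of a profile, it remains one when an entry $q$ is replaced by $z$: the distance of $z$ to the profile drops by $\tau(z,q)$, and that of any ranking $s$ drops by $\tau(s,q)-\tau(s,z)\le\tau(z,q)$. Hence $z\in A_v$ if and only if $z$ is a median of the profile obtained from $\cQ_v$ by writing $z$ into all entries outside $L_v$. Each node thus solves at most $t+2$ instances of the Kemeny problem, compared with one in \cite{MWW}. This problem is NP-hard \cite{BTT}, and it would be interesting to know which ratios are possible with polynomial local computation.

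Finally, Section~\ref{sec:algo} uses no property of the Kemeny rule. Theorem~\ref{thm:agree} therefore holds, with the corresponding notion of plausibility, for every rule that maps profiles to nonempty sets of rankings.

\begin{thebibliography}{99}
\small
\bibitem{BTT} J.~Bartholdi, C.~A. Tovey, and M.~A. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6(2), 1989.
\bibitem{BGP89} P.~Berman, J.~A. Garay, and K.~J. Perry. Towards optimal distributed consensus. In \emph{FOCS}, 1989.
\bibitem{BGP92} P.~Berman, J.~A. Garay, and K.~J. Perry. Bit optimal distributed consensus. In \emph{Computer Science: Research and Applications}. Plenum, 1992.
\bibitem{Civit} P.~Civit et al. Efficient signature-free validated agreement. arXiv:2403.08374, 2024.
\bibitem{CW} B.~A. Coan and J.~L. Welch. Modular construction of a Byzantine agreement protocol with optimal message bit complexity. \emph{Information and Computation}, 97(1), 1992.
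\bibitem{DFFLS} D.~Dolev, M.~J. Fischer, R.~Fowler, N.~A. Lynch, and H.~R. Strong. An efficient algorithm for Byzantine agreement without authentication. \emph{Information and Control}, 52(3), 1982.
\bibitem{FM} P.~Feldman and S.~Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. \emph{SIAM Journal on Computing}, 26(4), 1997.
\bibitem{Greenberg} J.~Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3), 1979.
\bibitem{Kemeny} J.~G. Kemeny. Mathematics without numbers. \emph{Daedalus}, 88(4), 1959.
\bibitem{MWW} D.~Melnyk, Y.~Wang, and R.~Wattenhofer. Byzantine preferential voting. arXiv:1803.02720, March 2018.
\bibitem{MH} R.~Milosz and S.~Hamel. Space reduction constraints for the median of permutations problem. \emph{Discrete Applied Mathematics}, 280, 2020.
\bibitem{PSL} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2), 1980.
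\bibitem{PH} X.~K. Phung and S.~Hamel. Optimal majority rules and quantitative Condorcet properties of setwise Kemeny voting schemes. arXiv:2304.14980, 2023.
\bibitem{SW} D.~Stolz and R.~Wattenhofer. Byzantine agreement with median validity. In \emph{OPODIS 2015}, LIPIcs 46, article 22.
\bibitem{TC} R.~Turpin and B.~A. Coan. Extending binary Byzantine agreement to multivalued Byzantine agreement. \emph{Information Processing Letters}, 18(2), 1984.
\bibitem{WMP} K.~Wood, H.~Mendes, and J.~Pulaj. Distributed agreement in the Arrovian framework. In \emph{OPODIS 2024}, LIPIcs 324, article 32. arXiv:2409.04685.
\end{thebibliography}

\appendix

\section{A Counterexample for the Original Algorithm}\label{app:counter}

In Algorithm~2 of \cite{MWW}, every node broadcasts its input and takes a Kemeny median of what it receives as its current ranking. Then $t+1$ rounds follow. In each, a node broadcasts its ranking, proposes every pair that it sees in at least $n-t$ rankings, and fixes every pair proposed at least $t+1$ times. It adopts the dictator's ranking if that ranking respects all fixed pairs.

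Let $n=13$, $t=1$ and $m=3$, and let the first dictator be Byzantine. Give each of the rankings
\[
c_1\succ c_2\succ c_3,\qquad c_2\succ c_3\succ c_1,\qquad c_3\succ c_1\succ c_2
\]
to four correct nodes. These three rankings have distance $4(0+2+2)=16$ to $\cP$, and the other three have distance $4(1+1+3)=20$.

At the start, the Byzantine node sends each correct node a copy of that node's own input, which thereby becomes the node's unique local median. In the first round, every pair then appears in at most $8+1<12$ rankings, so no correct node proposes or fixes a pair. The Byzantine dictator broadcasts $c_3\succ c_2\succ c_1$, and all correct nodes adopt it. They keep it in the second round, whose dictator is correct. The output has ratio
\[
\frac{20}{16}>\frac{13}{11}=\frac{n}{n-2t}.
\]
Here $n>mt$, so this failure is independent of the obstruction in Theorem~\ref{thm:lower}(ii).

\end{document}
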